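# Minimal Agreement Between Loss Functions Under I.I.D. Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters are often ranked under one loss function and then judged under another, such as the number of outliers. For independent errors, Harris's inequality says that the two verdicts cannot be negatively correlated. We ask how much agreement is actually forced. For $n$ i.i.d. absolute errors, we prove that two increasing events with probabilities $p\le q$, at least one of which ignores the time order, occur together with probability at least
$$q-\big(q^{1/n}+(1-p)^{1/n}-1\big)^n .$$
The bound is attained for every $n$, $p$ and $q$, and we find all cases of equality for continuous error distributions. We also show that, barring ties, two increasing losses choose the same one of two independent, equally good forecasters with probability at least $n/(2n-1)$, which is sharp. For such forecasters we determine the exact worst-case probability that a loss prefers the one with more outliers. It is the same for the $L_1$-loss, the $L_2$-loss and the continuous symmetric $L_{210}$-loss.

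**Keywords:** Loss function, Outlier protection, Forecast evaluation, Harris inequality, Kendall's tau, Order statistics

## 1. Introduction

A record of forecast errors can be summarized in many ways, and the summary used to select a forecaster need not be the one that matters to the user. Armstrong & Collopy (1992) examined empirically how well the rankings from different error measures agree. Tests based on stochastic dominance (e.g., Jin et al., 2017; Arnold et al., 2026) ask whether a whole class of losses agrees in expectation.

The issue also arises in forecast combination. With a fixed learning rate, the AFTER scheme of Yang (2004) gives its largest weight to the candidate with the smallest cumulative loss. Cheng & Yang (2015) asked whether that candidate also has fewer large errors. They estimated the probability of this agreement by simulation, and the results motivated their synthetic $L_{210}$-loss. Their experiment raises a question that, to our knowledge, has not been studied: *how low can the agreement between two loss functions be?*

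The qualitative answer is classical. Increasing functions of independent variables are nonnegatively correlated (Harris, 1960; Esary et al., 1967). Quantitative versions were given by Talagrand (1996), Keller et al. (2014), Kalai et al. (2016), Eldan (2022) and De et al. (2022). These bounds involve influences or related coefficients, and they do not identify the least covariance of events with given probabilities. Exact results are known for order statistics. Schmitz (2004) found the copula of the sample minimum and maximum and their Kendall's tau, $1/(2n-1)$. Avérous et al. (2005) showed that no two order statistics of a sample are less dependent than these. Their result does not cover sums of losses, or even the mean absolute and mean squared errors.

In this paper we show that the minimum and maximum are extremal in a far larger class. Our main result is the sharp form of Harris's inequality for i.i.d. variables when one of the two events is permutation invariant. The other may be any increasing event. We then study comparisons between equally good forecasters. For two forecasters the bounds are exact. For more, we determine the least excess of agreement over chance up to an absolute constant.

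Section 2 introduces the setting and the extremal example. Section 3 gives the correlation inequality, and section 4 treats the comparison of forecasters. Section 5 concludes. All proofs are in the appendix.

## 2. Agreement Between Loss Functions

### 2.1. Scores

Let $X=(|e_1|,\dots,|e_n|)$ be the absolute errors of a forecaster. A *score* is a Borel function $S:[0,\infty)^n\to\mathbb R$ that is nondecreasing in each coordinate. It is *symmetric* if it is invariant under permutations of the coordinates. It is *strict* if $S(x)<S(y)$ whenever $x_i<y_i$ for all $i$. An event is *increasing* if its indicator is a score, and *symmetric* if that score is symmetric.

Every nondecreasing loss $L$ gives a symmetric score $\sum_i L(|e_i|)$, which is strict when $L$ is strictly increasing. Examples are the $L_1$- and $L_2$-losses, the outlier indicator $L_0(x)=I(x>\gamma)$, and the $L_{210}$-loss with the same parameters for positive and negative errors. The median absolute error is also a symmetric score. Discounted and rolling-window losses are scores but are not symmetric.

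### 2.2. Example 1

Let the absolute errors be i.i.d. with a continuous distribution function $F$. Consider
$$A=\{\max_i|e_i|>\gamma\},\qquad B=\{\min_i|e_i|>\gamma'\}.$$
Each event says that a cumulative $L_0$-loss is large. Suppose that $p=P(A)\le q=P(B)$. Then $F(\gamma)=(1-p)^{1/n}$ and $1-F(\gamma')=q^{1/n}$. The event $B\setminus A$ occurs when all the errors lie in $(\gamma',\gamma]$. Hence $P(A\cap B)$ equals
$$C_n(p,q):=q-\big(q^{1/n}+(1-p)^{1/n}-1\big)^n,\qquad 0\le p\le q\le1. \tag{1}$$
For $p>q$, we define $C_n(p,q):=C_n(q,p)$.

## 3. A Sharp Correlation Inequality

**Condition 1:** The absolute errors $|e_1|,\dots,|e_n|$ are i.i.d.

**Theorem 1.** *Under Condition 1, let $A$ and $B$ be increasing events, at least one of which is symmetric. Then*
$$P(A\cap B)\ \ge\ C_n\big(P(A),P(B)\big). \tag{2}$$
*Suppose further that $n\ge2$, that the error distribution is continuous, and that $0<P(A),P(B)<1$. Then equality holds if and only if, up to null sets, the two events are $\{\max_i|e_i|>\gamma\}$ and $\{\min_i|e_i|>\gamma'\}$ for some $\gamma,\gamma'$, with the former no more probable than the latter.*

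**Remarks:**

1. Formula (1) gives
$$C_n(1-p,1-q)=1-p-q+C_n(p,q). \tag{3}$$
Thus any score $T$ and any symmetric score $S$ satisfy
$$P(S\le x,\ T\le y)\ge C_n\big(P(S\le x),P(T\le y)\big).$$
For example, $S$ may count outliers while $T$ is a discounted squared loss. No moment condition is needed.

2. For fixed $0<p\le q<1$, the least possible covariance is
$$C_n(p,q)-pq=\frac1n\,(1-p)\log\frac1{1-p}\cdot q\log\frac1q+O(n^{-2}).$$
Harris's bound $pq$ is the limit as $n\to\infty$. At the other end, $C_1(p,q)=\min(p,q)$.

3. Neither the symmetry nor the common distribution can simply be dropped. Two events that concern different periods are independent. If $n=2$ and the two independent errors take values in disjoint intervals, their minimum and maximum are independent.

4. Two special cases were available. For events defined by single order statistics, (2) follows from Avérous et al. (2005). When one event is $\{\max_i|e_i|>\gamma\}$, the sharp bound follows from the Brunn–Minkowski inequality.

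The proof in the appendix shrinks the range of the errors and uses induction on $n$. Carrying the conjectured extremal profile through an induction is a familiar device in isoperimetry (e.g., Bobkov, 1997).

## 4. Comparison of Forecasters

Let $X_j$ be the vector of $n$ absolute errors of forecaster $j$. A score selects the forecaster for which it is smallest.

### 4.1. Two Forecasters

**Condition 2:** The $2n$ coordinates of $(X_1,X_2)$ are exchangeable.

This holds for two independent forecasters whose errors are i.i.d. from the same distribution.

**Theorem 2.** *Under Condition 2, suppose that the $2n$ absolute errors are almost surely distinct. For any strict symmetric scores $S$ and $T$,*
$$E\Big[\operatorname{sgn}\big(S(X_2)-S(X_1)\big)\operatorname{sgn}\big(T(X_2)-T(X_1)\big)\Big]\ge\frac1{2n-1}.$$
*In particular, if the scores are almost surely untied, they select the same forecaster with probability at least $n/(2n-1)$. Equality holds for the minimum and the maximum. It is approached by the cumulative losses $x^r$ and $1-e^{-rx}$ as $r\to\infty$.*

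**Remarks:**

1. For a continuous i.i.d. sample, the theorem says that Schmitz's value $1/(2n-1)$ is the smallest Kendall's tau between any two strict symmetric scores.

2. Exchangeability within each period is not enough. Let the absolute errors be $Z_i+\delta\xi_{j,i}$, where all the $Z_i$ and $\xi_{j,i}$ are independent and uniform on $(0,1)$, and let $n\ge2$. As $\delta\to0$, the verdicts of the minimum and the maximum are decided in different periods and become independent.

### 4.2. Many Forecasters

**Theorem 3.** *Let $n,N\ge2$, and let all $nN$ absolute errors of $N$ forecasters be i.i.d. and continuous. Let $S$ and $T$ be scores with continuous distributions, at least one of them symmetric. The probability $\pi$ that they select the same forecaster satisfies*
$$N\pi-1\ \ge\ c\,(N^{1/n}-1)$$
*for an absolute constant $c>0$. As $\min(n,N)\to\infty$, one may take $c=1-o(1)$. For the minimum and the maximum,*
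$$N\pi=\prod_{j=2}^N\Big(1-\frac1{jn}\Big)^{-1}\le N^{1/n}.$$

### 4.3. Outlier Protection

We now turn to the kind of agreement simulated by Cheng & Yang (2015). Fix $\gamma>0$, and let $M_j$ be the number of coordinates of $X_j$ that exceed $\gamma$.

**Theorem 4.** *Under Condition 2, let $S$ be a symmetric score. For $0\le k_1<k_2\le n$ such that the conditioning event has positive probability,*
$$P\big(S(X_2)<S(X_1)\mid M_1=k_1,\ M_2=k_2\big)\le\max\Big\{\frac{k_1}{k_1+k_2},\ \frac{n-k_2}{2n-k_1-k_2}\Big\}. \tag{4}$$
*Let $S$ be the cumulative loss of any fixed continuous, strictly increasing, unbounded $L$ with $L(0)=0$. Then the supremum of the left side over continuous i.i.d. error distributions equals the right side.*

**Remarks:**

1. The $L_1$-loss, the $L_2$-loss and the continuous symmetric $L_{210}$-loss therefore have the same worst case. An advantage of one over another must depend on the error distribution.

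2. The bound extends to some unequal forecasters. Let the two error sequences be independent and each i.i.d. Suppose that, conditionally on either side of $\gamma$, the absolute error of forecaster 2 is stochastically at least that of forecaster 1. Given the counts, a coupling lowers the errors of forecaster 2 to the equal case, and this can only enlarge the event in (4). Centered normal errors with a larger variance for forecaster 2 are an example.

## 5. Conclusion

For i.i.d. errors, a criterion that ignores the time order must agree to a definite extent with every other monotone criterion. Theorem 1 gives that extent exactly and shows that only the largest and smallest errors attain it. At fixed probability levels the forced covariance is of order $1/n$. Substantial guarantees of outlier protection from a continuous loss thus require assumptions on the errors. We have not determined the exact minimum in Theorem 3 for fixed $N\ge3$.

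## Appendix

We write $|E|$ for Lebesgue measure. For $n\ge2$ and $0<p\le q<1$, put
$$m=n-1,\quad s=q^{1/n},\quad t=(1-p)^{1/n},\quad u=(1-q)^{1/n},\quad \rho=s+t-1,$$
$$a=(\rho/t)^m,\qquad b=1-(\rho/s)^m,\qquad p_0=1-t^m,\qquad q_0=1-u^m .$$
Note that $0<\rho<\min(s,t)$, $u\le t$ and $s+u>1$.

**Lemma 1.**

(i) *The tangent plane of formula (1) at $(p,q)$ is $\Lambda(\varphi,\psi)=a(\varphi-p_0)+b\psi$.*

(ii) *$bq_0<ap_0$.*

(iii) *Every $C_k$, $k\ge1$, is Lipschitz and is concave in each argument. Moreover,*
$$C_m(\varphi,\psi)\ge b\varphi\psi/p_0\qquad\text{for }0\le\varphi\le p_0,\ \ 0\le\psi\le s^m. \tag{5}$$

*Proof.* (i) The partial derivatives of (1) are $a$ and $b$, and
$$C_n(p,q)-ap-bq=-\rho^n-a+\rho^m(s+t)=\rho^m-a=-ap_0 .$$

(ii) The function $z\mapsto1-(1-z)^m$ is concave on $[0,1]$ and vanishes at zero. Its values at $1-t$ and $(1-t)/s$ are $p_0$ and $b$, so $b\le p_0/s$. It remains to show that $sa>q_0$. Since $t\ge u$,
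$$\frac\rho t=1-\frac{1-s}{t}\ \ge\ 1-\frac{1-s}{u}=s\Big(1-\frac{(1-s)(1-u)}{su}\Big)>0 .$$
Now use Bernoulli's inequality and $ms^m(1-s)<1-s^n=u^n$:
$$sa\ \ge\ q-ms^m(1-s)\frac{1-u}{u}\ >\ q-u^m(1-u)=q_0 .$$

(iii) The first claim is clear for $C_1=\min$. For $k\ge2$, use the notation above with $n=k$. Both slopes lie in $[0,1]$. The slope $a=(1-(1-s)/t)^m$ decreases in $p$, and the slope $b=1-(1-(1-t)/s)^m$ decreases in $q$. When one argument increases across the diagonal, its slope changes from $a$ to $b$. There $p_0=q_0$, so $b<a$ by (ii). This proves the first claim.

Since $C_m$ vanishes on the axes, concavity in each argument gives
$$C_m(\varphi,\psi)\ge\frac{\varphi}{p_0}\,\frac{\psi}{s^m}\,C_m(p_0,s^m).$$
Finally, $p_0\le p\le q\le s^m$, so $C_m(p_0,s^m)=s^m-\rho^m=bs^m$. ∎

For an increasing set $E\subset(0,1)^n$, let $E_i\subset(0,1)^m$ be the complement of the projection of $E^c$ along coordinate $i$. Equivalently, $E_i$ is the decreasing limit of the sections of $E$ as coordinate $i$ tends to zero. It is an increasing Borel set, and $(A\cap B)_i=A_i\cap B_i$. Put $f(E)=n^{-1}\sum_i|E_i|$.

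**Lemma 2.** *As $x\downarrow0$,*
$$|E\cap(x,1)^n|=|E|-nxf(E)+o(x).$$
*Also $|E_i|\le|E|$, and*
$$f(E)\le1-(1-|E|)^{m/n}. \tag{6}$$
*If $|E|<1$ and equality holds in (6), then $E^c$ is a cube $(0,c)^n$ up to a null set.*

*Proof.* The part of $E$ where coordinate $i$ is at most $x$ has measure $x|E_i|+o(x)$. These parts overlap in measure $O(x^2)$, which gives the expansion. The cylinder over $E_i$ lies in $E$, so $|E_i|\le|E|$.

The inequality of Loomis & Whitney (1949) states that a set $D\subset\mathbb R^n$ whose $n$ coordinate projections have measures $d_i$ satisfies $|D|^{n-1}\le\prod_id_i$. When $0<|D|<\infty$, equality forces $D$ to be a product set up to a null set (see Finner, 1992). Apply this to $D=E^c$, with $d_i=1-|E_i|$. The arithmetic–geometric mean inequality then gives (6). In the case of equality, $D$ is a decreasing product set, hence a box at the origin. The $d_i$ are then equal, so the box is a cube. ∎

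### Proof of Theorem 1

By the quantile transformation, we may take the errors to be uniform on $(0,1)$. Let $A$ be the symmetric event. We use induction on $n$. For $n=1$, increasing sets are nested and (2) is an equality. Let $n\ge2$, and assume (2) in dimension $m=n-1$.

For $0\le x<y\le1$, let $p(x,y)$, $q(x,y)$ and $r(x,y)$ be the fractions of the cube $(x,y)^n$ occupied by $A$, $B$ and $A\cap B$. Define
$$\Delta(x,y)=(y-x)^n\big[r(x,y)-C_n\big(p(x,y),q(x,y)\big)\big],\qquad\Delta(x,x)=0 .$$
This function is continuous on the closed triangle $0\le x\le y\le1$. It vanishes whenever $p(x,y)$ or $q(x,y)$ is 0 or 1. We must show that $\Delta(0,1)\ge0$.

We will use the duality $E\mapsto\{z:\mathbf 1-z\notin E\}$. It preserves increasing sets and symmetric sets, and it replaces $|E|$ by $1-|E|$. By (3), applying it to both events replaces $\Delta(x,y)$ by $\Delta(1-y,1-x)$.

*Step 1: a local inequality.* Suppose that $p=|A|$ and $q=|B|$ satisfy $0<p\le q<1$. We show that
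$$\Delta(x,1)=\Delta(0,1)-n\kappa x+o(x)\quad\text{with }\kappa\ge0. \tag{7}$$

Put $\varphi=f(A)$, $\psi=f(B)$ and $\chi=f(A\cap B)$. Each $A_i$ is symmetric and has measure $\varphi$. By Lemma 2,
$$\varphi\le p_0,\qquad\psi\le q_0,\qquad|B_i|\le q\le s^m .$$
The induction hypothesis and (5) give
$$\chi\ge\frac1n\sum_iC_m(\varphi,|B_i|)\ge\frac{b\varphi\psi}{p_0}. \tag{8}$$
Lemma 2 also gives
$$p(x,1)=p+nx(p-\varphi)+o(x),\qquad q(x,1)=q+nx(q-\psi)+o(x).$$

Suppose first that $p<q$, or that $p=q$ and $\varphi\ge\psi$. To first order, these points stay in the region where formula (1) applies. Since $C_n$ is Lipschitz, Lemma 1(i) yields
$$(1-x)^nC_n\big(p(x,1),q(x,1)\big)=C_n(p,q)-nx\Lambda(\varphi,\psi)+o(x).$$
So the expansion in (7) holds with $\kappa=\chi-\Lambda(\varphi,\psi)$. By (8),
$$\kappa\ge(p_0-\varphi)\,(a-b\psi/p_0). \tag{9}$$

In the remaining case, $p=q$ and $\varphi<\psi$. The symmetry of $C_n$ gives the expansion with $\kappa=\chi-\Lambda(\psi,\varphi)$. Now $p_0=q_0$, and (8) gives
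$$\kappa\ge(q_0-\psi)\,(a-b\varphi/p_0). \tag{10}$$

In both (9) and (10), the first factor is nonnegative and the second is strictly positive by Lemma 1(ii). This proves (7).

*Step 2: the bound.* Suppose that $\Delta(0,1)+\varepsilon<0$ for some $\varepsilon>0$. Let $(x_0,y_0)$ minimize $\Delta(x,y)+\varepsilon(y-x)$ over the triangle. Then $\Delta(x_0,y_0)<0$. Hence $x_0<y_0$, and both $p(x_0,y_0)$ and $q(x_0,y_0)$ lie in $(0,1)$.

Restrict the events to $(x_0,y_0)^n$ and rescale this cube to $(0,1)^n$. With a new positive $\varepsilon$, the minimum is now attained at $(0,1)$. By duality we may also assume that $|A|\le|B|$. But (7) shows that $\Delta(x,1)+\varepsilon(1-x)$ has a strictly negative right derivative at zero. This contradiction proves (2).

*Step 3: equality.* Example 1 proves sufficiency. For necessity, let $\Delta(0,1)=0$. The claimed description is invariant under duality, so assume $p=|A|\le q=|B|$.

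Applying (2) in subcubes gives $\Delta\ge0$, so $\kappa=0$ in (7). By (9) and (10), either $\varphi=p_0$, or $p=q$ and $\psi=q_0$. By Lemma 2, one of the two events has probability $p$ and has complement $(0,t)^n$, up to a null set. The other event, say $E$, satisfies
$$|E|=s^n,\qquad|E\cap(0,t)^n|=q-C_n(p,q)=\rho^n .$$

The function $\beta(y)=|E\cap(0,y)^n|^{1/n}$ is positive and Lipschitz on $[t,1]$. Apply Lemma 2 to the dual of $E$ within $(0,y)^n$, after rescaling. It shows that the left derivative of $\beta$ is at least 1, with equality only if $E\cap(0,y)^n=(y-\beta(y),y)^n$ up to a null set.

On the other hand, $\beta(1)-\beta(t)=s-\rho=1-t$. So the derivative equals 1 for almost every $y\in(t,1)$. Letting such $y$ tend to 1 gives $E=(1-s,1)^n$ up to a null set. ∎

### Proof of Theorem 2

Condition on the sorted pooled errors. Read them in increasing order, and let a walk $w$ step up at each error of forecaster 1 and down at each error of forecaster 2. By exchangeability, $w$ is uniform over the $\binom{2n}{n}$ walks of length $2n$ from 0 to 0.

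Raising $w$ pointwise weakly lowers every order statistic of $X_1$ and weakly raises every order statistic of $X_2$. So the two signs in the theorem, say $g(w)$ and $h(w)$, are nondecreasing in $w$. Both are odd under $w\mapsto-w$.

Now condition also on the absolute values of the walk, and let $J$ be its number of excursions from zero. As is standard, the signs $\epsilon_1,\dots,\epsilon_J$ of the excursions are independent and fair. The functions $g$ and $h$ are odd and nondecreasing in these signs. By Harris's inequality, the conditional mean of $gh$ is nonnegative.

If $J=1$, each order statistic of one forecaster is strictly below the corresponding order statistic of the other, so $gh=1$. The number of positive excursions of length $2n$ is the Catalan number $\frac1n\binom{2n-2}{n-1}$. Therefore
$$E[gh]\ge P(J=1)=\frac{\frac2n\binom{2n-2}{n-1}}{\binom{2n}{n}}=\frac1{2n-1}.$$

For the minimum and the maximum, $g=\epsilon_1$ and $h=\epsilon_J$, so equality holds. As $r\to\infty$, the verdicts of the losses $1-e^{-rx}$ and $x^r$ converge almost surely to these two. ∎

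### Proof of Theorem 3

Let $U$ and $V$ be the probability integral transforms of $S(X_1)$ and $T(X_1)$. Let $H$ and $\bar H$ be their joint distribution and survival functions. By Theorem 1 and (3), $H\ge C_n$.

For $0<p\le q<1$, we have $st-\rho=(1-s)(1-t)$ and $n(1-t)\ge p$. Hence
$$C_n(p,q)-pq=(st)^n-\rho^n\ge n\rho^m(1-s)(1-t)\ge pq\,(\rho/s)^m\,(q^{-1/n}-1).$$
If $q\le\eta\le1/4$, then $n(1-t)\le-\log(1-p)\le4q/3$ and $s\ge\sqrt q$. So
$$(\rho/s)^m\ge1-m(1-t)/s\ge1-\tfrac43\sqrt\eta .$$

Next, $\pi=N\,E[\bar H(U,V)^{N-1}]$ and $\bar H(x,y)\ge(1-x)(1-y)$. Put $\omega(x)=(N-1)(1-x)^{N-2}$. Hoeffding's covariance identity gives
$$\begin{aligned}
N\pi-1&\ge N^2\operatorname{Cov}\big((1-U)^{N-1},(1-V)^{N-1}\big)\\
&=N^2\int_0^1\!\!\int_0^1\big(H(x,y)-xy\big)\,\omega(x)\omega(y)\,dx\,dy\\
&\ge\big(1-\tfrac43\sqrt\eta\big)\,\big(\eta^{-1/n}-1\big)\,\Big(N\int_0^\eta x\,\omega(x)\,dx\Big)^2 .
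\end{aligned}$$
For $\eta=1/(2N)$, the three factors are at least $1/3$, $N^{1/n}-1$ and $32^{-2}$. This proves the first claim.

For the second, take $\eta=R/N$ with $R>1$ fixed. As $N\to\infty$, the first factor tends to 1 and the third to $(\int_0^Rze^{-z}dz)^2$. The inequalities $z/(1+z)\le1-e^{-z}\le z$ give
$$\frac{(N/R)^{1/n}-1}{N^{1/n}-1}=1-\frac{1-R^{-1/n}}{1-N^{-1/n}}\ge1-\Big(\frac1n+\frac1{\log N}\Big)\log R .$$
Let $\min(n,N)\to\infty$, and then let $R\to\infty$.

For the minimum and the maximum, condition on forecaster 1 having the smallest pooled error. The other $nN-1$ errors are in uniformly random order, so
$$\pi=\int_0^1(n-1)x^{n-2}(1-x^n)^{N-1}dx=\frac1N\prod_{j=2}^N\Big(1-\frac1{jn}\Big)^{-1}.$$
The last bound follows from $1-1/(jn)\ge(1-1/j)^{1/n}$. ∎

### Proof of Theorem 4

We use the Erdős–Ko–Rado theorem for direct products (Frankl, 1996). Let $Z_1,\dots,Z_d$ be disjoint finite sets, and let $1\le\ell_i\le|Z_i|/2$. Among the sets with exactly $\ell_i$ elements in each $Z_i$, a family in which every two members intersect has density at most $\max_i\ell_i/|Z_i|$.

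Condition on the pooled errors, treated as $2n$ labelled items, and on the two counts. Let $O$ be the $k_1+k_2$ outliers and $I$ the other items. An allocation to the forecasters is described by two sets:

- the $k_1$ outliers $G\subset O$ of forecaster 1;
- the $n-k_2$ other errors $D\subset I$ of forecaster 2.

By exchangeability we may take $(G,D)$ to be uniform. Forecaster 1 holds $G\cup(I\setminus D)$, and forecaster 2 holds $(O\setminus G)\cup D$. Since $k_1<k_2$, we have $|G|<|O|/2$ and $|D|<|I|/2$.

Call an allocation *bad* if $S(X_2)<S(X_1)$. Suppose that two allocations satisfy $G\cap G'=\emptyset$ and $D\cap D'=\emptyset$. Then $X_2'$ is obtained from $X_1$ by replacing $k_2-k_1$ items of $I$ with outliers. So $S(X_1)\le S(X_2')$, and likewise $S(X_1')\le S(X_2)$. If both allocations were bad, we would have
$$S(X_2)<S(X_1)\le S(X_2')<S(X_1')\le S(X_2),$$
which is impossible.

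Thus the bad sets $G\cup D$ form an intersecting family, and Frankl's theorem gives (4). If one of $k_1$ and $n-k_2$ is zero, omit that part. If both are zero, the argument with $(G',D')=(G,D)$ shows that no allocation is bad.

For sharpness, let each error be an outlier with probability $1/2$. Since $L$ is a bijection of $[0,\infty)$, we can specify an error through its loss. Let $U$ be an independent uniform variable for each error.

First, give outliers the loss $L(\gamma)+U^{-r}$ and other errors the loss $L(\gamma)U$. As $r\to\infty$, the owner of the largest error almost surely has the larger cumulative loss. The left side of (4) therefore tends to $k_1/(k_1+k_2)$.

Second, give outliers the loss $L(\gamma)+e^{-r^2}U$ and other errors the loss $L(\gamma)(1-U^r)$. As $r\to\infty$, the owner of the smallest error almost surely has the smaller cumulative loss. The left side then tends to $(n-k_2)/(2n-k_1-k_2)$. ∎
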